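# Endmember Variability as a Resource in Hyperspectral Super-Resolution: A Sharp Generic Threshold for Large Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution fuses a $K_H$-band image with a $K_M$-band image whose resolution is $d$ times finer. The existing recoverability guarantee under pixelwise endmember variability requires the whole contribution of each material, including its abundance map, to have low multilinear rank. We impose rank $(L,M,N)$ only on the unknown field of spectra of each of the $R$ materials, and leave the abundance maps unconstrained. Assume noiseless data, generic parameters, $N\ge2$, $\min\{L,M\}>2d$, images above an explicit size, and a typical known blur, such as the box blur or a Gaussian blur of any width outside a finite set. We prove that the super-resolution image is then recoverable if and only if
$$d^2(R-K_M)<\min\{K_H,RN\}-K_M .$$
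When this holds, the contribution of every material to every pixel is recovered too. Without variability ($N=1$), recovery fails for every $R>K_M$. Unknown variability can therefore make an otherwise ambiguous fusion problem uniquely solvable.

**Keywords.** hyperspectral super-resolution, endmember variability, block-term decomposition, generic identifiability.

## 1. Introduction

An optical sensor must divide a limited amount of light among its pixels and bands. A hyperspectral image (HSI) has many bands on a coarse grid, while a multispectral image (MSI) has a few bands on a fine grid. Hyperspectral super-resolution (HSR) seeks the super-resolution image (SRI) that has all the bands on the fine grid [1]. The two observations do not determine the SRI, so recovery depends on a model of the scene.

Coupled tensor decomposition supplies several such models. Recoverability has been proved for the canonical polyadic model [2], the Tucker model [3], and the block-term model with rank-$(L,L,1)$ terms [4]. The last was recently extended to unregistered images [5]. Matrix factorization gives guarantees based instead on sparse abundances and pure pixels [6, 7].

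The interpretable models among these assign one spectrum, or endmember, to each material. In real scenes this spectrum changes with illumination and with the state of the material. The works [8, 9] treat such endmember variability (EV) when it occurs between the two acquisitions. Ding and Fu [10] gave a guarantee for EV across pixels. They represent the contribution of each material by a tensor of multilinear rank $(L,M,N)$, so that the SRI follows the LMN block-term model of [11].

### 1.1. Challenges in Recoverability Under EV

The physical argument for the LMN model is that the spectra of one material at different locations are correlated. The rank constraint, however, acts on the product of these spectra with the abundance map, which carries the edges and texture of the scene. For $R$ materials on an $I\times J$ grid, the guarantee in [10] needs $I\ge LR$ and $J\ge MR$. In the Washington DC scene studied there, $I=120$ and $R=4$, while about 40 spatial components per material retain about 90% of the energy.

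This leaves two questions. Is correlation of the spectra enough by itself, with no spatial structure in the abundances? If so, how many materials can be recovered? With fixed endmembers and unconstrained abundances, the limit is the number $K_M$ of MSI bands. Since EV adds unknowns, one might expect it to lower that limit.

### 1.2. Contributions

We study the pixel model of [10] with the rank constraint placed on the spectra alone. All results concern noiseless data and generic parameters. The positive results hold for typical blurs, as defined in Section 2.1.

- **An exact threshold.** Let $d$ be the resolution ratio. For $N\ge2$, $\min\{L,M\}>2d$, and images above an explicit size, we determine exactly which $R$ are recoverable (Theorems 3.1 and 3.2). The threshold can exceed $K_M$. With four MSI bands, 200 HSI bands and $d=3$, it is six materials for $N=4$ and ten for $N=6$.

- **Identification of the materials.** Under the same conditions, every recoverable scene splits uniquely into the contributions of its materials. No pure pixels, sparsity or nonnegativity are used.

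- **Arbitrary ranks for at most $K_M$ materials.** If $R\le K_M$, the SRI is recoverable for all ranks once the HSI has more pixels than the fields of spectra have parameters (Theorem 3.3).

Low-rank endmember tensors were proposed as a regularizer for unmixing in [12]. The mechanism behind the gain resembles sensitivity encoding in magnetic resonance imaging [13], where spatially varying coil responses undo aliasing. Here the encoding is unknown and differs between materials. Our last proof step adapts the tangency criterion for identifiability from [14, 15]. The general criterion of Massarenti and Mella [16] needs nondefectivity with one additional term, so it cannot reach the threshold. Our counting arguments are related to the stationarity argument in [17] and to the use of redundant observations in matrix completion [18].

**Notation.** We write $[n]=\{1,\dots,n\}$. An $I\times J\times K$ tensor $Y$ is viewed as a map from pixels $x=(i,j)$ to spectra $Y(x)\in\mathbb R^K$. The first and second differentials of a map $z$ are $dz$ and $d^2z$. Dotted symbols denote tangent directions.

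## 2. Background

### 2.1. Problem Setting of HSR

Let $d\ge2$, $I=dI_H$, $J=dJ_H$ and $1\le K_M<K_H$. The SRI $Y_S$ has size $I\times J\times K_H$. We observe
$$Y_M(x)=P_MY_S(x),\qquad Y_H(t)=\sum_xP(t,x)\,Y_S(x),\quad t\in[I_H]\times[J_H], \tag{2.1}$$
and write $\Phi(Y_S)=(Y_M,Y_H)$. The matrix $P_M\in\mathbb R^{K_M\times K_H}$ has full row rank. The spatial operator $P$ may be separable, $P=P_1\otimes P_2$, but need not be. Both operators are known, except in Remark 3.5.

Divide the rows and the columns of the fine grid into consecutive *strips* of width $d$. A horizontal and a vertical strip meet in a $d\times d$ *tile*. The *box blur* $P_\square$ sums over each tile.

**Definition 2.1.** Fix all dimensions, ranks and $P_M$. A statement holds *for typical blurs* if it holds for every $P$ in a Zariski-open set that contains $P_\square$ and is invariant under multiplying rows and columns by nonzero numbers.

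**Proposition 2.2.** *Every such set contains:*

1. *every blur that averages each tile with nonzero weights;*
2. *almost every separable operator, and almost every convolution followed by downsampling whose window covers the tile;*
3. *for all but finitely many $\tau\in(0,1)$, the separable Gaussian blur whose factors have entries $\tau^{(i-m_p)^2}$ for $|i-m_p|\le\omega$ and zero otherwise. Here $m_p=d(p-1)+\lceil d/2\rceil$, and $\omega\ge d/2$ is fixed.*

The proof is in Appendix A.

### 2.2. Existing Guarantees for Unstructured Abundances

If every abundance map has full rank, so does a generic band of each material's contribution. The block-term conditions in [4, 5, 10] then fail for $R\ge2$. The Tucker result [3] allows full spatial rank only when the spectral rank of the SRI is at most $K_M$. For $R$ materials with $N$ spectral dimensions each, this means $RN\le K_M$. The analysis in [7] allows $R>K_M$, but assumes fixed endmembers and at most $K_M$ materials in each HSI pixel. We know of no earlier guarantee that combines unknown pixelwise EV with dense, full-rank abundances when $RN>K_M$.

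## 3. Recoverability with Unstructured Abundances

### 3.1. Modeling Spectral Images with EV

As in [10], material $r$ has abundance $S_r(x)$ and spectrum $c_r(x)$ at pixel $x$:
$$Y_S=\sum_{r=1}^RT_r,\qquad T_r(x)=S_r(x)\,c_r(x). \tag{3.1}$$
The matrix $S_r\in\mathbb R^{I\times J}$ is unconstrained. The *field* $c_r$ has a Tucker representation
$$c_r=D_r\times_1A_r\times_2B_r\times_3C_r, \tag{3.2}$$
with $D_r\in\mathbb R^{L\times M\times N}$, $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times M}$ and $C_r\in\mathbb R^{K_H\times N}$. We assume the inequalities satisfied by every multilinear rank:
$$L\le MN,\qquad M\le LN,\qquad N\le\min\{LM,K_H\}.$$

Setting $S_r\equiv1$ gives the LMN model. For $N=1$, each spectrum is fixed up to scale, and we obtain the linear mixture model with unconstrained abundances.

Write $\theta_r=(S_r,D_r,A_r,B_r,C_r)$ and $\theta=(\theta_1,\dots,\theta_R)$. All of these are unknown. The number of parameters in the fields is
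$$\varrho=R\,(IL+JM+K_HN+LMN).$$

### 3.2. Coupled Formulation

Let $Y(\theta)$ denote the image (3.1), and put $z(\theta)=\Phi(Y(\theta))$. The recovery criterion is
$$\min_{\theta^\star}\ \|z(\theta^\star)-(Y_M,Y_H)\|^2 . \tag{3.3}$$
The data are noiseless, so the solutions are exactly the $\theta^\star$ with $z(\theta^\star)=z(\theta)$.

Throughout, the true $\theta$ is drawn from a jointly absolutely continuous distribution. This distribution may be supported on positive parameters, or on an arbitrarily small neighborhood of any given scene in the model. No genericity is assumed for $\theta^\star$.

### 3.3. Recoverability Guarantees

Put $\ell=\max\{L,M\}$ and $n_0=(N+2d)\ell^2+RN^2$.

**Theorem 3.1 (Recovery).** *Suppose that $N\ge2$, $\min\{L,M\}>2d$, and*
$$\min\{I_H,J_H\}>\max\{Rd\ell^2,\,n_0\},\qquad (I_H-1)(J_H-1)>\varrho. \tag{3.4}$$
*Suppose also that*
$$d^2(R-K_M)<\min\{K_H,RN\}-K_M. \tag{3.5}$$
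*Then, for typical blurs and with probability one, every solution of (3.3) satisfies $T^\star_{\pi(r)}=T_r$ for all $r$, where $\pi$ is a permutation. In particular, $Y(\theta^\star)=Y_S$.*

The proof is in Appendix D. Knowing $T_r$ gives the spectrum of material $r$ at every pixel up to scale, and gives its abundance once the spectra are normalized. The next result shows that (3.5) cannot be relaxed by even one material.

**Theorem 3.2 (Converse).** *Suppose that $N\ge2$ and (3.5) fails, or that $N=1$ and $R>K_M$. For every $P$, every image size and all $L,M$, the following holds with probability one. Each neighborhood of $\theta$ contains solutions of (3.3) that give infinitely many different SRIs.*

The proof is in Appendix B. Since the false solutions are arbitrarily close to $\theta$, nonnegativity constraints do not remove them when the true parameters are positive.

Inequality (3.5) has a direct interpretation. If $R>K_M$ and the fields were known, the MSI would leave $R-K_M$ unknowns at each of the $d^2$ pixels in a tile. The spectra of the scene span $\min\{K_H,RN\}$ dimensions, so an HSI pixel supplies $\min\{K_H,RN\}-K_M$ further equations. Variability raises this number, because a material leaves different signatures in the HSI pixel from different positions in the tile. Theorem 3.1 says that one spare equation per HSI pixel is enough for global uniqueness with unknown fields.

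**Table 1.** Largest recoverable $R$ for $d=3$, $K_H=200$, $L=M\ge7$ and sufficiently large images.

| | $N=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $K_M=1$ | 1 | 1 | 1 | 1 | 1 | 2 | 3 | 7 |
| $K_M=4$ | 4 | 4 | 5 | 6 | 7 | 10 | 15 | 25 |
| $K_M=6$ | 6 | 6 | 7 | 9 | 11 | 15 | 23 | 27 |

For the entry $K_M=N=4$, $R=6$, with $L=M=7$, an HSI of $1000\times1000$ pixels satisfies (3.4).

With at most $K_M$ materials, the SRI is recoverable under weaker assumptions.

**Theorem 3.3.** *Suppose that $R\le K_M$ and $I_HJ_H>\varrho$. Then, for all $L,M,N$, for typical blurs and with probability one, every solution of (3.3) satisfies $Y(\theta^\star)=Y_S$.*

The proof is in Appendix C.

**Remark 3.4.** These theorems complement those of [10]. Low-rank contributions, as assumed there, form a null set in our model and can allow more materials in smaller images. Abundances that sum exactly to one also form a null set. Absolutely continuous abundances on the simplex are covered once they are multiplied by independent, absolutely continuous pixel brightness factors. Such scaling factors are commonly used to model illumination [19].

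**Remark 3.5 (Unknown blur).** Suppose that $P$ is a downsampled convolution with an unknown $n\times n$ kernel, and that $n^2$ of its windows are disjoint and lie inside the image. Applying $P$ to $Y_M$ must give the same result as applying $P_M$ to $Y_H$. The first band of $Y_M$ is a generic image, so these linear equations determine the kernel almost surely. Theorems 3.1 and 3.3 therefore remain valid when the kernel is estimated together with $\theta$.

## 4. Conclusion and Future Works

For large generic scenes whose fields have spatial ranks above $2d$, we have determined exactly how many varying materials can be recovered with unconstrained abundance maps. The same variability that adds unknowns also separates the materials and encodes their positions within an HSI pixel.

Three questions remain. First, the bounds $\min\{L,M\}>2d$ and (3.4) are only sufficient. Some lower bound on the ranks is necessary. If $L=1$, $R>K_M$ and $P=P_\square$, then vertically adjacent pixels in a tile have proportional endmembers and can exchange a spectrum in $\ker P_M$ unnoticed. Second, we give no noise bounds. For $R>K_M$, the same exchange shows that conditioning deteriorates as variability within tiles vanishes. Third, as in [10], the guarantees concern global minimizers, and we do not provide an efficient method for finding them.

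## Appendix A. Conventions and Counting Lemmas

Write $k=K_M$, $K=K_H$ and $\kappa=\min\{K,RN\}$. Except in Appendix B, parameters are complex. *Generic* means outside a proper algebraic subset. The real points of such a subset have measure zero, so generic uniqueness over $\mathbb C$ implies almost sure uniqueness over $\mathbb R$.

Let $a_{r,i}$ and $b_{r,j}$ be the rows of $A_r$ and $B_r$. Then
$$c_r(i,j)=G_r(a_{r,i},b_{r,j}),\qquad G_r(u,v)=C_r\sum_{l,m}u_lv_mD_r(l,m,:).$$
The space $\mathcal C=\sum_r\operatorname{range}C_r$ generically has dimension $\kappa$.

Let $\phi_x(w)$ be the data produced by the image that equals $w$ at $x$ and zero elsewhere. Thus
$$z(\theta)=\sum_{r,x}S_r(x)\,\phi_x(c_r(x)).$$
Let $Z$ be the Zariski closure of the image of $z$, and let $\mathcal T=\operatorname{range}dz$. For generic $\theta$, the point $z(\theta)$ is smooth on $Z$, with tangent space $\mathcal T$.

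Multiplying the rows and columns of $P$ by nonzero numbers amounts to rescaling the abundances and the data coordinates. All rank conditions below are invariant under this operation.

*Proof of Proposition 2.2.* The operators in part 1 are column scalings of $P_\square$. The families in part 2 are polynomially parametrized and contain $P_\square$.

For part 3, row and column scalings change the exponent to $(i-m_p-\tfrac14)^2$. For fixed $i$, this is smallest exactly when $p$ is the strip containing $i$. Divide each column by its largest entry. The resulting operator tends to $P_\square$ as $\tau\to0$, so the open set contains the Gaussian blur for small $\tau$. The original entries are polynomials in $\tau$, so only finitely many values are excluded. ∎

For $P=P_\square$, the data space splits over tiles as $\bigoplus_tW_t$, with $W_t=(\mathbb C^k)^{d^2}\oplus\mathbb C^K$. For $x$ in tile $t$, the vector $\phi_x(w)\in W_t$ has MSI coordinate $P_Mw$ at $x$ and HSI coordinate $w$. Define
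$$\Lambda_t=\operatorname{span}\{\phi_y(c_s(y)):s\in[R],\ y\in t\}.$$
The box problem is symmetric under permutations of parallel strips, of rows or columns within a strip, and of materials.

**Lemma A.1 (Redundancy).** *Let $V$ and its subspaces $H_1,\dots,H_n$ depend rationally on the parameters, with $\dim V<n$. Suppose that the symmetries permute the $H_m$ transitively. Then generically*
$$\bigcap_{m'\ne m}H_{m'}\subseteq H_m\quad\text{for every }m.$$

*Proof.* If every inclusion failed, successive intersections would lower the dimension $n$ times. Thus some inclusion holds generically, and by symmetry they all do. ∎

We will use the following consequence. Suppose that certain parameters affect $H_m$, but neither $V$ nor the other subspaces. At a generic point, an element of $\bigcap_{m'}H_{m'}$ then stays in $H_m$ as those parameters range over a Zariski-open set containing their given values.

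**Lemma A.2.** *If $P=P_\square$ and $I_HJ_H>\varrho$, then generically $\mathcal T\cap W_t=\Lambda_t$ for every tile $t$.*

*Proof.* Variations of the abundances produce $\bigoplus_t\Lambda_t$, which therefore has codimension at most $\varrho$ in $\mathcal T$. The $I_HJ_H$ spaces $(\mathcal T\cap W_t)/\Lambda_t$ are independent in the quotient. They have the same generic dimension by symmetry, so that dimension is zero. ∎

## Appendix B. Proof of Theorem 3.2

If $N\ge2$ and $R\le k$, then $d^2(R-k)\le R-k<\kappa-k$. Both cases of the theorem therefore have $R>k$ and $\kappa>k$.

Suppose first that $N=1$ or $R\ge K$. Generically the vectors $c_r(x)$ span $\mathcal C$ at every pixel. Choose nonzero $w\in\mathcal C\cap\ker P_M$ and nonzero $f\in\ker P$. A small change of the abundances adds $\varepsilon f(x)w$ to each $Y_S(x)$ without changing the data.

Now suppose that $N\ge2$ and $R<K$, so that $R<\kappa$. Keep the $C_r$ fixed and vary the other parameters. All resulting images take values in $\mathcal C$, and generically $P_M\mathcal C=\mathbb R^k$. Since the MSI determines $P_MY_H$, the data lie in a space of dimension at most
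$$IJk+I_HJ_H(\kappa-k)\le RIJ.$$
The last inequality is the failure of (3.5).

The vectors $c_1(x),\dots,c_R(x)$ are generically independent, so abundance variations give $RIJ$ independent variations of $Y$. Fix a pixel $x$. Since $R<\kappa$, some $\operatorname{range}C_r$ is not contained in $\operatorname{span}_s c_s(x)$. Varying $D_r$ then gives one more independent variation.

Hence $\operatorname{rank}dY>\operatorname{rank}dz$ in these parameters. At a generic point, $dz$ has locally constant rank. The level set of $z$ is therefore a manifold with tangent space $\ker dz\not\subseteq\ker dY$. It contains a curve through $\theta$ along which $Y$ has nonzero derivative. ∎

## Appendix C. Proof of Theorem 3.3

Since $R\le k$, the vectors $P_Mc_1(x),\dots,P_Mc_R(x)$ are generically independent at every pixel. Consider the condition
$$\dim\{w:\phi_x(w)\in\mathcal T\}\le R\quad\text{for every }x. \tag{C.1}$$
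The space in (C.1) contains all the $c_r(x)$, so the condition says that it equals their span.

For any $P$, the generic validity of (C.1) implies recovery. Indeed, let $z(\theta^\star)=z(\theta)$. Varying $S_r^\star(x)$ traces a line in $Z$ through the smooth point $z(\theta)$. Hence $\phi_x(c_r^\star(x))\in\mathcal T$. It follows that $Y(\theta^\star)(x)\in\operatorname{span}_rc_r(x)$. The matrix $P_M$ is injective on this span, so equality of the MSIs gives equality of the SRIs.

Now let $P=P_\square$ and $\phi_x(w)\in\mathcal T$. Lemma A.2 gives
$$\phi_x(w)=\sum_{s,y}\sigma_{s,y}\phi_y(c_s(y)),$$
where $y$ runs over the tile of $x$. The MSI coordinates force $\sigma_{s,y}=0$ for $y\ne x$. This proves (C.1), and hence recovery, for the box blur.

In particular, $Y$ is constant on generic level sets of $z$, so $\ker dz=\ker dY$ for the box blur. Thus $dz$ attains the maximal rank of $dY$, which bounds $\operatorname{rank}dz$ for every $(\theta,P)$. The pairs $(\theta,P)$ that attain this rank and satisfy (C.1) form a Zariski-open set. Its projection to $P$ is the set required by Definition 2.1. ∎

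## Appendix D. Proof of Theorem 3.1

We take $P=P_\square$ until Section D.4. The aim is to establish two rank conditions, on $dz$ and $d^2z$, which imply global uniqueness and persist for typical blurs. Each statement about rows has a counterpart for columns, with $L$ and $M$ exchanged.

### D.1. A Single Tile

Label the rows and columns of a tile by $[d]$. Its space $\Lambda$ depends on the maps $G_s$, the row parameters $\alpha=(a_{s,i})_{s\in[R],i\in[d]}$, and the column parameters $\beta=(b_{s,j})_{s\in[R],j\in[d]}$.

Generically $P_Mc_r(y)\ne0$ for all $r,y$. Inspecting the MSI coordinates gives, for a single material $r$,
$$\phi_x(w)\in\operatorname{span}_y\phi_y(c_r(y))\quad\Longrightarrow\quad w\in\mathbb C\,c_r(x). \tag{D.1}$$

**Lemma D.1.** *For generic parameters, the $Rd^2$ vectors $\phi_y(c_s(y))$ form a basis of $\Lambda$. Moreover, there is a linear form $\nu$ vanishing on $\Lambda$ such that the bilinear forms*
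$$h_{s,y}(u,v)=\nu\big(\phi_yG_s(u,v)\big)$$
*have the following properties:*

- *(a) every $h_{s,y}$ has rank greater than $2d$;*
- *(b) for fixed $s,i$, the $d$ linear forms $h_{s,ij}(\cdot,b_{s,j})$ are independent;*
- *(c) for fixed $s,j$, the $d$ linear forms $h_{s,ij}(a_{s,i},\cdot)$ are independent.*

*Proof.* Take $a_{s,i}=e_i$ and $b_{s,j}=e_j$, the standard basis vectors. Then $c_s(y)=C_sg_{s,y}$, where the vectors $g_{s,ij}=D_s(i,j,:)$, $i,j\le d$, can be chosen freely.

*Independence.* One example suffices. For $R\le k$, the MSI coordinates provide it. Let $m=R-k>0$. Choose generic $g_{s,y}$, put
$$U_y=\bigoplus_s\mathbb Cg_{s,y}\subset\mathbb C^{RN},$$
and choose generic $m$-dimensional subspaces $Q_y\subset U_y$.

For each $x$, we claim that $U_x+\sum_{y\ne x}Q_y$ is direct. Again one example suffices for each $x$. Take $g_{s,x}=e_1$ for all $s$. List the other $R(N-1)$ coordinate vectors of $\mathbb C^{RN}$, cycling through the materials. By (3.5), $(d^2-1)m\le R(N-1)$, so each $y\ne x$ can be given its own run of $m$ consecutive vectors. The vectors in a run belong to distinct materials, so they span an admissible $Q_y$. This proves the claim.

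Consequently $Q=\bigoplus_yQ_y$ has dimension $d^2m$, and $Q\cap U_x=Q_x$. Since $\dim U_x/Q_x=k$, a generic map $F:\mathbb C^{RN}\to\mathbb C^k$ vanishing on $Q$ satisfies $\ker F\cap U_x=Q_x$ for all $x$. By (3.5), $\dim Q\le K-k$. We can therefore choose $C=[C_1,\dots,C_R]$ injective on $Q$ with $P_MC=F$.

A linear relation among the $\phi_y(c_s(y))$ gives vectors $q_y\in U_y$ with $Fq_y=0$ and $C\sum_yq_y=0$. Then $q_y\in Q_y$ and $\sum_yq_y=0$, so the relation is trivial.

*The form $\nu$.* Let $C$ and the $g_{s,y}$ be generic. Counting the kernel of the tile map on $\mathcal C^{d^2}$ gives
$$\dim\sum_y\phi_y(\mathcal C)=\kappa+(d^2-1)\min\{k,\kappa\}>Rd^2.$$
For $\kappa\ge k$ the inequality is (3.5). Otherwise $\kappa=RN$ and it follows from $N\ge2$. Thus some $\phi_y(\operatorname{range}C_s)$ is not contained in $\Lambda$. By symmetry, none is. Fix $\nu$ vanishing on $\Lambda$ and on none of these spaces.

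The fibers $D_s(l,m,:)$ outside the leading $d\times d$ corner are still free and do not affect $\Lambda$. For any given $y$, each of them lets us prescribe the entry $h_{s,y}(e_l,e_m)$. The antidiagonal of the leading $(2d+1)\times(2d+1)$ submatrix avoids the corner, so (a) holds for a generic choice of these fibers. The entries of the matrix $[h_{s,ij}(e_{d+l},e_j)]_{l,j\in[d]}$ come from distinct free fibers, which gives (b). The same argument gives (c).

Finally, over the open set where independence holds, the forms vanishing on $\Lambda$ make up a vector bundle. Properties (a)–(c) define a nonempty open subset of it, whose projection contains all generic parameters. ∎

We will repeatedly expand a vector of $\Lambda$ as
$$\sum_{s,y}\sigma_{s,y}\,\phi_y(c_s(y)). \tag{D.2}$$
If the vector depends rationally on the parameters, so do the coefficients. We differentiate at a generic point and then apply the form $\nu$ for that point. Every term in which only a coefficient was differentiated disappears.

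### D.2. Variations of a Field

**Lemma D.2.** *Fix a material $r$ and a position $x=(i,j)$ in the tile. Let the $G_s$ and $\alpha$ be generic. If $u\in\mathbb C^L$ satisfies*
$$\phi_xG_r(u,b_{r,j})\in\Lambda$$
*for all generic $\beta$, then $u\in\mathbb Ca_{r,i}$. For generic $\theta$, it is enough that this membership hold in $L$ tiles of one horizontal strip.*

*Proof.* Expand the vector as in (D.2). For $s\ne r$, differentiate with respect to $b_{s,j'}$ and apply $\nu$:
$$\sum_{i'}\sigma_{s,i'j'}\,h_{s,i'j'}(a_{s,i'},\cdot)=0.$$
By Lemma D.1(c), these coefficients vanish. Then (D.1) shows that $G_r(u,b)$ is proportional to $G_r(a_{r,i},b)$ for generic $b$.

The linear map $G_r(a_{r,i},\cdot)$ has rank $\min\{M,N\}\ge2$. The proportionality factor is therefore a quotient of linear forms with either of two independent denominators, so it is a constant $\gamma$. Since $L\le MN$, the map $u\mapsto G_r(u,\cdot)$ is generically injective. Hence $u=\gamma a_{r,i}$.

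For the last assertion, apply Lemma A.1 to the $L$ membership conditions in $\mathbb C^L/\mathbb Ca_{r,i}$. It shows that membership holds for all generic $\beta$. ∎

A *variation* of the field $c_r$ consists of a tangent direction $\dot G$ of $G_r$, induced by some $(\dot D_r,\dot C_r)$, together with vectors $\dot a_i$ and $\dot b_j$. It produces
$$\dot c(i,j)=\dot G(a_{r,i},b_{r,j})+G_r(\dot a_i,b_{r,j})+G_r(a_{r,i},\dot b_j). \tag{D.3}$$
Call it *hidden* on a tile $t$ if $\phi_x(\dot c(x))\in\Lambda_t$ for all $x\in t$. Call it *radial* there if $\dot c(x)\in\mathbb Cc_r(x)$ for all $x\in t$. Radial variations are hidden. A *subimage* is obtained by keeping some horizontal and some vertical strips.

**Lemma D.3.** *Let $\theta$ be generic. A variation that is hidden on a subimage with at least $n_0$ strips in each direction is radial on that subimage. It can be made radial on the whole image by changing only the $\dot a_i$ and $\dot b_j$ outside the subimage.*

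*Proof.* Adding multiples of $a_{r,i}$ to $\dot a_i$, or of $b_{r,j}$ to $\dot b_j$, adds a radial variation. We may thus require the first coordinates of all $\dot a_i,\dot b_j$ to vanish. Let $\Xi_n$ be the space of such variations on the leading $n\times n$ tiles that are hidden there.

For $n\ge\ell$, Lemma D.2 shows that an element of $\Xi_n$ has at most one hidden extension to an additional strip. In particular, restriction $\Xi_{n+1}\to\Xi_n$ is injective.

For an element of $\Xi_\ell$, the HSI coordinates show that $\dot c(x)\in\mathcal C$. The $a_{r,i}$ and $b_{r,j}$ involved span their spaces, so $\dot G$ takes values in $\mathcal C$. We may then take the columns of $\dot C_r$ in $\mathcal C$. Hence
$$\dim\Xi_\ell\le NLM+RN^2+2d\ell(\ell-1)\le n_0-2d\ell .$$
The generic dimension cannot decrease at every step from $\ell$ to $n_0$. Fix $n$ with $\ell\le n<n_0$ for which $\Xi_{n+1}\to\Xi_n$ is generically bijective.

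Fix generic parameters on the leading $n\times n$ tiles and an element of $\Xi_n$. Extend it to two new strips with generic parameters $\alpha$ and $\beta$. The new $\dot a_i$ are determined by linear equations from the tiles $(n+1,q)$, $q\le n$. They are therefore rational functions of $\alpha$ alone. Likewise, the new $\dot b_j$ are rational functions of $\beta$ alone.

Let $x$ lie in the corner tile $(n+1,n+1)$, and expand $\phi_x(\dot c(x))$ as in (D.2). Take $s\ne r$ and $y=(i',j')$. By (D.3), the mixed derivative of $\dot c(x)$ with respect to $a_{s,i'}$ and $b_{s,j'}$ is zero. In directions $u$ and $v$, this gives
$$0=\sigma_{s,y}h_{s,y}(u,v)+\sum_{j}(\partial_v\sigma_{s,i'j})\,h_{s,i'j}(u,b_{s,j})+\sum_{i}(\partial_u\sigma_{s,ij'})\,h_{s,ij'}(a_{s,i},v).$$
The two sums contain $2d$ bilinear forms of rank at most one. Lemma D.1(a) forces $\sigma_{s,y}=0$. By (D.1), the variation is radial on the corner tile.

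By symmetry, a variation hidden on any $(n+1)\times(n+1)$ subimage is radial on all its tiles. This proves the first assertion.

For the second, restrict the variation to an $n\times n$ part of the given subimage, and extend it separately to every other strip. Bijectivity shows that the result is hidden on every tile, and hence radial. Uniqueness shows that it agrees with the original variation on the given subimage. ∎

### D.3. First- and Second-Order Conditions

Define
$$\mathcal N=\{\dot\theta:\ d^2z(\dot\theta,\eta)\in\mathcal T\text{ for all directions }\eta\}.$$
Where $dz$ has locally constant rank, $\ker dz\subseteq\mathcal N$. To see this, extend a kernel vector to a local field of kernel vectors and differentiate $dz(\dot\theta)=0$. Also, $z$ is a sum of functions of the separate $\theta_r$. Thus $\mathcal N$ contains each component $\dot\theta_r$ of each of its elements.

**Proposition D.4.** *For generic $\theta$:*

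- *(i) $\ker dz=\bigoplus_r\ker dT_r$;*
- *(ii) every $\dot\theta\in\mathcal N$ satisfies $dT_r(\dot\theta_r)\in\mathbb CT_r$ for all $r$.*

*Proof.* **Step 1: reduction to abundance variations.** Let $\dot\theta\in\mathcal N$. Taking $\eta$ to be a change of the single entry $S_r(x)$ gives $\phi_x(\dot c_r(x))\in\mathcal T$. The variation of each field is hidden by Lemma A.2, and radial by Lemma D.3. Hence
$$dT_r(\dot\theta_r)(x)=\widetilde S_r(x)\,c_r(x)$$
for some matrices $\widetilde S_r$.

If $dz(\dot\theta)=0$, independence in Lemma D.1 gives $\widetilde S_r=0$ for all $r$. This proves (i). By (3.4), the same proof gives (i) after any one strip is removed.

For (ii), fix $r$ and write $\widetilde S=\widetilde S_r$. The pure abundance variation $\widetilde S$ differs from $\dot\theta_r$ by an element of $\ker dz$, so it lies in $\mathcal N$. We must show that $\widetilde S$ is proportional to $S_r$.

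**Step 2: localization to a strip.** Fix a row $i$. Pair $\widetilde S$ with the change of $a_{r,i}$ in a direction $u$. For some $\dot\theta'$,
$$\sum_{j\in[J]}\widetilde S(i,j)\,\phi_{ij}G_r(u,b_{r,j})=dz(\dot\theta').$$
The left side vanishes outside the horizontal strip containing $i$. Apply (i) to the complementary subimage. Every $dT_s(\dot\theta'_s)$ vanishes there. Since $S_s(x)\ne0$, the variation of each field is radial there.

By Lemma D.3, we can subtract variations that are radial everywhere, leaving only changes of the $a_{s,i'}$ with $i'$ in the strip. Do this for a basis of directions $u$. We obtain matrices $\Gamma_{s,i'}\in\mathbb C^{L\times L}$ such that, in each tile $t$ of the strip and for all $u$,
$$\sum_{s}\sum_{(i',j)\in t}S_s(i',j)\,\phi_{i'j}G_s(\Gamma_{s,i'}u,b_{s,j})\equiv\sum_{j:(i,j)\in t}\widetilde S(i,j)\,\phi_{ij}G_r(u,b_{r,j}). \tag{D.4}$$
Here and below, congruences are modulo $\Lambda_t$.

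**Step 3: separation of the terms.** The tuples $\Gamma$ form a space of dimension $RdL^2<J_H$. For each tile of the strip, consider the subspace of tuples for which (D.4) holds with some numbers in place of the $\widetilde S(i,j)$. By Lemma A.1, our tuple keeps this property when that tile's $\beta$ and abundances vary over a Zariski-open set containing their true values.

For fixed $\beta$, the abundances with this property form a linear space. They therefore include all abundances on the tile. Taking a single nonzero abundance gives, for each $(s,i',j')$,
$$\phi_{i'j'}G_s(\Gamma_{s,i'}u,b_{s,j'})\equiv\sum_{j}\lambda_j\,\phi_{ij}G_r(u,b_{r,j})\quad\text{for all }u. \tag{D.5}$$
By Lemma D.1(b), the $d$ numbers $\lambda_j$ are unique, so they are rational functions of $\beta$.

Expand the difference of the two sides as in (D.2), with coefficients linear in $u$. For $(r,j)\ne(s,j')$, differentiate with respect to $b_{r,j}$ in a direction $v$. The left side of (D.5) is unaffected, so applying $\nu$ gives
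$$\lambda_jh_{r,ij}(u,v)+\sum_{j''}(\partial_v\lambda_{j''})\,h_{r,ij''}(u,b_{r,j''})+\sum_{i''}\sigma_{r,i''j}(u)\,h_{r,i''j}(a_{r,i''},v)=0.$$
The two sums again have total rank at most $2d$, so $\lambda_j=0$.

Thus the left side of (D.5) is congruent to zero for $s\ne r$. For $s=r$ and every $j\in[J]$, we obtain
$$\phi_{i'j}G_r(\Gamma_{r,i'}u,b_{r,j})\equiv\lambda^{i'}_{ij}\,\phi_{ij}G_r(u,b_{r,j}). \tag{D.6}$$
Substituting in (D.4) and using Lemma D.1(b) yields
$$\widetilde S(i,j)=\sum_{i'}\lambda^{i'}_{ij}\,S_r(i',j), \tag{D.7}$$
where $i'$ runs over the strip of $i$.

The diagonal coefficient $\lambda^i_{ij}$ does not depend on $j$. Indeed, (D.6) with $i'=i$ makes $h_{r,ij}(\cdot,b_{r,j})$ a left eigenvector of $\Gamma_{r,i}$. Its eigenvalue is a rational function of $\beta$ with finitely many values, hence a constant $\gamma$. Lemma D.2 gives $(\Gamma_{r,i}-\gamma)u\in\mathbb Ca_{r,i}$ for all $u$. By (D.6), $\lambda^i_{ij}=\gamma$ for every $j\in[J]$.

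The same argument for columns gives
$$\widetilde S(i,j)=\sum_{j'}\mu^{j'}_{ij}\,S_r(i,j'), \tag{D.8}$$
where $j'$ runs over the strip of $j$, and $\mu^j_{ij}$ does not depend on $i$.

**Step 4: comparison of rows and columns.** Consider all arrays $(\lambda^{i'}_{ij})$ that satisfy (D.6) with some matrix for each pair $(i,i')$. They form a linear space that does not depend on the abundances. For fixed $(i,i')$, Lemma D.2 shows that $L$ of the entries determine the matrix modulo maps into $\mathbb Ca_{r,i'}$. They therefore determine all the entries for that pair. The space thus has dimension at most $dIL$. The corresponding space of arrays $\mu$ has dimension at most $dJM$.

Since $\min\{I_H,J_H\}>d\ell^2>2d^2\ell$, we have
$$d(IL+JM)\le d^2\ell\,(I_H+J_H)<I_HJ_H .$$
Apply Lemma A.1 to the space of pairs $(\lambda,\mu)$. The condition attached to a tile is that the right sides of (D.7) and (D.8) agree on it. For our pair, they must then agree for all values of $S_r$ on that tile.

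Comparing coefficients gives $\lambda^{i'}_{ij}=0$ for $i'\ne i$, and $\lambda^i_{ij}=\mu^j_{ij}$. This common value depends on neither $i$ nor $j$. Hence $\widetilde S$ is a multiple of $S_r$. ∎

### D.4. Global Uniqueness for Typical Blurs

We use one classical result, the linearity of the general fiber of the Gauss map.

**Lemma D.5** ([20, Chapter I, Theorem 2.3]). *Let $Z$ be an irreducible complex affine cone, and let $\zeta\in Z$ be generic. The closure of the set of smooth points having the same tangent space as $\zeta$ is a linear subspace.*

Let $X$ be the Zariski closure of the set of contributions $T_r$ of one material, and let $\delta=\dim X>1$. Proposition D.4 shows that, for the box blur and generic $\theta$,
$$\operatorname{rank}dz=R\delta,\qquad\dim\mathcal N\le\dim\ker dz+R. \tag{D.9}$$
The rank $R\delta$ is the largest possible for any $(\theta,P)$. Where it is attained, $\mathcal N$ is the kernel of a map of vector bundles. Thus (D.9) defines a Zariski-open set of pairs $(\theta,P)$.

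Project this set to $P$, and intersect the projection with the set given by Theorem 3.3 for $R=1$. The intersection has the properties in Definition 2.1. Fix $P$ in it. Then (D.9) holds for generic $\theta$.

Consider the map
$$\Sigma:X^R\to Z,\qquad(T_1,\dots,T_R)\mapsto\sum_r\Phi T_r .$$
It is dominant, and both varieties have dimension $R\delta$. Choose a dense open set $\mathcal O$ of smooth points of $X^R$ that have all $T_r\ne0$ and arise from parameters satisfying (D.9). The image of its complement has smaller dimension than $Z$. Therefore *every* preimage of a generic $\zeta\in Z$ lies in $\mathcal O$, and $\Sigma$ is locally biholomorphic at each preimage.

Let $\mathcal F$ be the linear space attached to $\zeta$ by Lemma D.5, and let $(T_r)$ be any preimage. Rescaling the individual $T_r$ by factors near one leaves $\mathcal T$ unchanged. Hence $\mathcal F$ contains all the $\Phi T_r$. These vectors are independent by the first part of (D.9).

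Conversely, the derivative of $\mathcal T$ in a direction $\dot\theta$ is given by $d^2z(\dot\theta,\cdot)$ modulo $\mathcal T$. It vanishes if $dz(\dot\theta)\in\mathcal F$, so all such directions lie in $\mathcal N$. The second part of (D.9) gives $\dim\mathcal F\le R$. Thus, for every preimage,
$$\mathcal F=\operatorname{span}\{\Phi T_1,\dots,\Phi T_R\}.$$

Let $(T_r)$ and $(T^\star_r)$ be two preimages. Near $\zeta$ they extend to holomorphic inverse branches of $\Sigma$, and
$$\Phi T^\star_s=\sum_r\gamma_{sr}\,\Phi T_r$$
for an invertible holomorphic matrix $(\gamma_{sr})$. Differentiating gives
$$\Phi\dot T^\star_s\equiv\sum_r\gamma_{sr}\,\Phi\dot T_r\pmod{\mathcal F}.$$
The $\dot T_r$ range independently over the tangent spaces of $X$ at the $T_r$. By (D.9), the right side fills a subspace of $\mathcal T/\mathcal F$ of dimension
$$(\delta-1)\,\#\{r:\gamma_{sr}\ne0\}.$$
The left side lies in a subspace of dimension $\delta-1$. Each row of $(\gamma_{sr})$ therefore has exactly one nonzero entry. Since the matrix is invertible and both decompositions sum to $\zeta$, it is a permutation matrix.

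For generic true $\theta$ and any solution $\theta^\star$, we have thus shown that $\Phi T^\star_{\pi(r)}=\Phi T_r$ for a permutation $\pi$. Applying Theorem 3.3 with $R=1$ to each material gives $T^\star_{\pi(r)}=T_r$. ∎
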